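# The Bernstein–von Mises theorem in competing risks models with unrestricted cause-specific conditional probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Blasi and Hjort (2009) proved a Bernstein–von Mises theorem for competing risks, with a beta process prior on the cumulative overall hazard and a correctly specified parametric model for the conditional probabilities of the failure types. We remove the model assumption. The beta process is retained, and the prior on the conditional probabilities need only be stable under exponential tilting by dyadic B-splines. Any prior on the logits becomes stable when a suitable independent series, of arbitrarily small scale, is added. The posterior laws of the cumulative cause-specific hazards and incidence functions then agree asymptotically, in supremum norm on a finite window, with the sampling laws of the Nelson–Aalen and Aalen–Johansen estimators. The convergence is uniform over all measurable true conditional probabilities. We assume a continuous cumulative overall hazard and an at-risk probability bounded below, and also a bounded hazard rate if the splines are placed in calendar time rather than on the ranks. The theorem can hold while the posterior of the conditional probabilities is inconsistent. The stability condition is sharp on a scale of Cauchy series priors. The limit of De Blasi and Hjort is recovered for a projection parameter.

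*MSC:* 62F15; 62G20; 62N02

*Keywords:* Bayesian nonparametrics; Bernstein–von Mises theorem; Beta process; Competing risks; Misspecification; Uniform coverage

## 1. Introduction

A Bernstein–von Mises (BvM) theorem identifies the large-sample posterior law of a parameter with the sampling law of an estimator, and so allows credible sets to be read as confidence sets. In infinite dimensions this identification can fail (Freedman, 1999). For right-censored data it was established by Kim and Lee (2004), for a class of priors containing the beta process of Hjort (1990).

De Blasi and Hjort (2009), DH from now on, carried the result to competing risks. They write each cause-specific hazard as the overall hazard times the conditional probability $p_j(t)$ that a failure at time $t$ has type $j$. The cumulative overall hazard receives a beta process prior, and $p=(p_1,\dots,p_k)$ follows a parametric model. Their Theorem 2 assumes that this model is true, and they name robustness to misspecification as a topic for further work.

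Nonparametric priors for competing risks are available. The independent beta processes of Hjort (1990, Section 5) have an explicit posterior, but do not model $p$ as a curve. Gasbarra and Karia (2000) and Del Sole et al. (2026) construct smoother priors. The general BvM theorems for nonconjugate priors, however, start from concentration of the posterior of the underlying curve, as in Castillo and Rousseau (2015).

Two results are closest to ours. For a single risk, Castillo and van der Pas (2021, Theorem 3) obtain a functional BvM theorem from an $L^1$ contraction rate and supremum norm consistency for the hazard, and apply it to Hölder log-hazards. In a missing data problem, Ray and van der Vaart (2020, Theorem 1) treat a scalar integral of a binary regression function against a Dirichlet process. They require $L^2$ consistency, an empirical process condition and approximate shift invariance of the prior. The recent approach of Rosa (2026) through Stein's method also works on posterior concentration sets.

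We show that, in the formulation of DH, a shift condition on the prior is enough by itself. The main result, Theorem 2, has no smoothness or positivity assumption on the true $p$, and no contraction or entropy hypothesis. Under mild conditions on the failure times and the censoring, it holds uniformly over all measurable $p$, a class over which $p$ cannot be estimated uniformly consistently in $L^1$. To our knowledge, no such theorem was available for nonconjugate priors. We also give a prior covered by the theorem whose posterior for $p$ is inconsistent at a fixed distribution (Theorem 3). On a scale of Cauchy series priors, our condition is necessary as well as sufficient (Theorem 4).

Several tools are borrowed. Changing variables in a posterior Laplace transform, and controlling the result scale by scale, follow Castillo and Nickl (2014) and Castillo and Rousseau (2015). Ray and van der Vaart (2020) add a random term to a prior to secure shift invariance. Heavy-tailed series with rapidly decreasing scales are due to Agapiou and Castillo (2024). The integral behind our Lemma 1 is that of the multinomial–Poisson transformation (Baker, 1994; Ghosh et al., 2006; Murray, 2021). The observation on which this paper rests is that the posterior jumps of the beta process supply the auxiliary exponential variables of that transformation. This gives an exact identity whose second-order term is linear in $p$.

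## 2. Competing risks models

Let $T^0$ be a failure time and $D^0\in\{1,\dots,k\}$ its type, with $k\ge2$ fixed. Write $A$ for the cumulative hazard of $T^0$ and $p_j(t)=\Pr(D^0=j\mid T^0=t)$. The cumulative cause-specific hazards, the survival function and the cumulative incidence functions are

$$
A_j(t)=\int_0^t p_j\,dA,\qquad S(t)=\prod_{(0,t]}(1-dA),\qquad F_j(t)=\int_0^t S(u-)\,dA_j(u). \tag{1}
$$

Put $\mathbf A=(A_1,\dots,A_k)$ and $\mathbf F=(F_1,\dots,F_k)$. The principal model of DH is

$$
p_j(t,\theta)\propto\exp(\theta_{j1}+\theta_{j2}t),\qquad \theta_{k1}=\theta_{k2}=0. \tag{2}
$$

We do not assume (2).

Fix $\tau<\infty$ and let $C$ be a censoring time independent of $(T^0,D^0)$. We observe $n$ independent copies of $(T,D)$. Here $T=\min(T^0,C,\tau)$, and $D=D^0$ if $T^0\le\min(C,\tau)$, while $D=0$ otherwise. The true law is denoted by $P$, true quantities carry the superscript tr, and $y(t)=P(T\ge t)$. For $0<\delta<1$ and $M<\infty$, define

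$$
\begin{aligned}
\mathcal P(\delta)&=\{P: A^{\rm tr}\text{ is continuous on }[0,\tau],\ A^{\rm tr}(0)=0,\ y(\tau)\ge\delta\},\\
\mathcal P(\delta,M)&=\{P\in\mathcal P(\delta): A^{\rm tr}\text{ has a density bounded by }M\text{ on }[0,\tau]\}.
\end{aligned}
$$

In both classes $p^{\rm tr}$ is an arbitrary Borel function with values in the closed simplex.

Section 3 records the sampling theory, and Section 4 describes the priors. Section 5 states the BvM theorem, whose scope is examined in Section 6. Proofs are gathered in Section 7. Section 8 returns to model (2), and Section 9 concludes.

## 3. Asymptotics for likelihood estimation

Let $N_j(t)$ count the observed failures of type $j$ up to time $t$, let $N=\sum_jN_j$, and let $Y(t)$ be the number at risk. The Nelson–Aalen estimators are $\widehat A_j=\int dN_j/Y$ and $\widehat A=\sum_j\widehat A_j$. Substituting them in the formulas for $S$ and $F_j$ gives the Aalen–Johansen estimator $\widehat{\mathbf F}$; see Andersen et al. (1993, Chapter IV).

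For independent standard Brownian motions $W_1,\dots,W_k$, set

$$
v_j(t)=\int_0^t\frac{dA_j^{\rm tr}}{y},\qquad U_j=W_j\circ v_j,\qquad U=\sum_jU_j,
$$

$$
Z_j(t)=\int_0^tS^{\rm tr}\,dU_j-\int_0^t\{F_j^{\rm tr}(t)-F_j^{\rm tr}(u)\}\,dU(u). \tag{3}
$$

The corresponding vectors are $\mathbf U^P$ and $\mathbf Z^P$.

Throughout, $\|\cdot\|$ is the supremum norm and $\mathcal L$ denotes a law. The distance $d_{BL}$ between two laws is the largest difference of expectations over measurable functionals that are bounded by one and 1-Lipschitz for $\|\cdot\|$. Expectations of such distances are outer expectations where necessary. We need the classical limit theorem in uniform form.

**Theorem 1.** *As $n\to\infty$,*

$$
\sup_{P\in\mathcal P(\delta)}d_{BL}\big(\mathcal L_P\{\sqrt n(\widehat{\mathbf A}-\mathbf A^{\rm tr})\},\ \mathcal L(\mathbf U^P)\big)\to0 .
$$

## 4. Bayesian inference

Let $t_1<\dots<t_m$ be the observed failure times, and let $d_{ij}$ indicate that the failure at $t_i$ has type $j$.

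As in DH, $A$ is a beta process with parameters $(c,A_0)$. We assume that $A_0$ is continuous and finite on $[0,\tau]$, and that $c$ is positive and bounded there. Independently, $p$ is a jointly measurable random function with values in the open simplex and with law $\Pi$. Like the Jeffreys prior used by DH, $\Pi$ may depend on $n$ and on $t_1,\dots,t_m$.

The likelihood factorizes, so $A$ and $p$ are independent in the posterior, and

$$
\Pi(dp\mid\text{data})\propto L(p)\,\Pi(dp),\qquad L(p)=\prod_{i,j}p_j(t_i)^{d_{ij}}. \tag{4}
$$

By Hjort (1990), the posterior of $A$ is the law of

$$
A(t)=A^c(t)+\sum_{t_i\le t}\Delta A(t_i),\qquad \Delta A(t_i)\sim{\rm beta}\{1,\ c(t_i)+Y(t_i)-1\}. \tag{5}
$$

All terms are independent, and $A^c$ is nondecreasing with mean $\int_0^t c\,dA_0/(c+Y)$.

### 4.1. Conditions on the prior

We map time to $[0,1]$ by one of two clocks, each paired with a class $\mathcal P$ of true laws:

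- the *calendar clock* $\gamma(t)=t/\tau$, with $\mathcal P=\mathcal P(\delta,M)$;
- the *rank clock* $\gamma(t)=N(t)/n$, with $\mathcal P=\mathcal P(\delta)$.

For a bounded $s:[0,1]\to\mathbb R^k$, define the tilted function

$$
p_j^s(t)=\frac{p_j(t)e^{s_j(\gamma(t))}}{\sum_hp_h(t)e^{s_h(\gamma(t))}}.
$$

The cost $\rho(s)\in[0,\infty]$ of the tilt is the least number such that

$$
e^{-\rho(s)}\int f(p)\,d\Pi\le\int f(p^s)\,d\Pi\le e^{\rho(s)}\int f(p)\,d\Pi
$$

for every nonnegative Borel function $f$ of finitely many values of $p$. Since $(p^s)^{s'}=p^{s+s'}$, the cost is subadditive.

Fix $r\ge1$. Let $\phi$ be the cardinal B-spline of order $r$, that is, the $r$-fold convolution of $1_{(0,1]}$, and put $\phi_{lq}(x)=\phi(2^lx-q)$. At level $l\ge0$, only the indices $1-r\le q<2^l$ matter on $(0,1]$. With $e_j$ the $j$th unit vector, let

$$
\rho_{n,l}(a)=\sup\{\rho(a'\phi_{lq}e_j): |a'|\le a,\ j\le k,\ 1-r\le q<2^l\}.
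$$

If the prior or the clock depends on the failure times, the supremum is taken over these too. Our conditions are as follows.

**(P1)** For every $l$, $\rho_{n,l}(n^{-1/2})\to0$.

**(P2)** There are constants $\kappa_l$ with $\sum_l(2^{-l}\kappa_l)^{1/2}<\infty$ such that $\rho_{n,l}(1)\le\kappa_l$ whenever $2^l\le n^{2/3}$.

Neither condition refers to the true law or to the posterior.

### 4.2. Priors that satisfy the conditions

Let $\eta^0$ be **any** jointly measurable random function from $[0,\tau]$ to $\mathbb R^k$. Take $p_j\propto e^{\eta_j}$, where

$$
\eta_j(t)=\eta_j^0(t)+\sum_{l\ge0}\sigma_l\sum_{q=1-r}^{2^l-1}\xi_{jlq}\,\phi_{lq}(\gamma(t)), \tag{6}
$$

and the $\xi_{jlq}$ are i.i.d. and independent of $\eta^0$. A tilt by $a\phi_{lq}e_j$ translates the single variable $\xi_{jlq}$ by $a/\sigma_l$. Taking ratios of densities gives:

- $\rho_{n,l}(a)\le a/\sigma_l$ for standard Laplace coefficients;
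- $\rho_{n,l}(a)\le2\log(1+a/\sigma_l)$ for standard Cauchy coefficients.

Thus (P1) and (P2) hold for Laplace coefficients with $\sigma_l=\sigma2^{-\alpha l}$, $0<\alpha<1$, and for Cauchy coefficients with $\sigma_l=\sigma2^{-l^2}$. In both cases $\sigma>0$ is arbitrary. The series converge uniformly, because $\max_{j,q}|\xi_{jlq}|$ is almost surely $O(l)$ in the first case and $O(3^l)$ in the second.

For instance, $\eta^0$ may be a Gaussian process, or the linear predictor in (2) with any proper prior on $\theta$. With the calendar clock and a fixed law for $\eta^0$, the prior (6) depends neither on $n$ nor on the data.

## 5. BvM theorem

**Theorem 2.** *Let $A$ have the beta process prior of Section 4. Let $\Pi$ satisfy* (P1) *and* (P2) *for one of the two clocks, and let $\mathcal P$ be the class paired with that clock. Then*

$$
\sup_{P\in\mathcal P}\mathrm E_P\,d_{BL}\big(\mathcal L\{\sqrt n(\mathbf A-\widehat{\mathbf A})\mid{\rm data}\},\ \mathcal L(\mathbf U^P)\big)\to0. \tag{7}
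$$

*For each $P\in\mathcal P$, the distance in* (7) *also tends to zero almost surely.*

**Corollary 1.** *Under the hypotheses of Theorem 2, the posterior law of $\sqrt n(\mathbf F-\widehat{\mathbf F})$ and the sampling law of $\sqrt n(\widehat{\mathbf F}-\mathbf F^{\rm tr})$ both approach $\mathcal L(\mathbf Z^P)$ uniformly over $\mathcal P$, in the senses of Theorems 2 and 1.*

*Moreover, let $0<\alpha<1$ and let $q_n$ be the posterior $(1-\alpha)$-quantile of $\|F_j-\widehat F_j\|$. Then*

$$
P\{\|\widehat F_j-F_j^{\rm tr}\|\le q_n\}\to1-\alpha,
$$

*uniformly over those $P\in\mathcal P$ with $F_j^{\rm tr}(\tau)\ge\delta$.*

The following informal calculation, not used in the proof, shows why consistency for $p$ can be dispensed with. Uncertainty about $p$ contributes about $\sum_ip_j(t_i)\{1-p_j(t_i)\}/Y(t_i)^2$ to the posterior variance of $A_j(\tau)$. The beta process contributes about $\sum_ip_j(t_i)^2/Y(t_i)^2$. If $p$ oscillates around the truth, each contribution has the wrong limit. Their sum is linear in $p$ and is unaffected by the oscillation.

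## 6. Two examples

In this section $k=2$, $r=1$, $\tau=1$, and the clock is the calendar clock. The failure time is uniform on $(0,2)$ and there is no censoring before time 1. Every choice of $p^{\rm tr}$ then gives a law in $\mathcal P(1/2,1)$. Let $P_0$ be the law with $p_1^{\rm tr}\equiv1/2$.

The first example shows that our hypotheses do not imply consistency for $p$. Its construction uses the idea of the inconsistent priors of Diaconis and Freedman (1993) and Barron et al. (1999).

**Theorem 3.** *There is a prior of the form* (6)*, depending neither on $n$ nor on the data, that satisfies* (P1) *and* (P2) *and has the following property. For every $\varepsilon>0$,*

$$
\Pi\Big\{\int_0^1(p_1-\tfrac12)^2\,dt>\tfrac14-\varepsilon\ \Big|\ {\rm data}\Big\}\to1\quad\text{in }P_0\text{-probability}.
$$

Posterior draws of $p_1$ are thus asymptotically as far from the truth as a $[0,1]$-valued function can be. Theorem 2 and Corollary 1 apply nonetheless.

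The second example concerns the sharpness of (P2).

**Theorem 4.** *In* (6)*, take $\eta^0=0$, standard Cauchy coefficients and $\sigma_l=\exp\{-2^l/(l+1)^b\}$, where $b\in\mathbb R$. Then* (7) *holds over $\mathcal P(1/2,1)$ if and only if $b>2$. For $b\le2$, there are $P_n\in\mathcal P(1/2,1)$ such that, for every constant $C$, the posterior probability of $\{\|F_1-F_1^{\rm tr}\|\le C/\sqrt n\}$ tends to zero in $P_n$-probability.*

## 7. Proofs of results in Sections 3, 5 and 6

### 7.1. Proof of Theorem 1

It suffices to show that every sequence $P_n\in\mathcal P(\delta)$ has a subsequence along which the distance vanishes.

Almost surely, all processes involved are constant on the intervals where $A^{\rm tr}$ is constant. We may therefore use $u=A^{\rm tr}(t)$ as the time variable, extending the processes as constants from $A^{\rm tr}(\tau)$ to $\log(1/\delta)$. On this scale $A_j^{\rm tr}$ and $v_j$ are $(1/\delta)$-Lipschitz, so they converge uniformly along a subsequence.

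On $\{Y(\tau)>0\}$, the processes $\sqrt n(\widehat A_j-A_j^{\rm tr})$ coincide with orthogonal martingales. Their predictable variations are $\int(n/Y)\,dA_j^{\rm tr}$, and their jumps are at most $\sqrt n/Y(\tau)$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $\|Y/n-y\|\to0$ in $P_n$-probability. Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1) gives convergence to independent time-changed Brownian motions. The processes $\mathbf U^{P_n}$ have the same limit. □

### 7.2. Proof of Theorem 2

Put $x_i=\gamma(t_i)\in(0,1]$. For either clock, $x_i\le\gamma(t)$ if and only if $t_i\le t$. Cover $(0,1]$ by consecutive *blocks* of length $n^{-2/3}$. Let $M_1=2\max(1,M\tau)$ for the calendar clock and $M_1=2$ for the rank clock.

Call a data set *regular* if its failure times are distinct and positive, $Y(\tau)\ge n\delta/2$, and each block contains at most $M_1n^{1/3}$ of the $x_i$. Regularity places no restriction on the failure types. The main step is the following deterministic statement, in which $\widehat v_j(t)=n\int_0^tY^{-2}dN_j$.

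**Proposition 1.** *Along every sequence of regular data sets with $n\to\infty$,*

$$
d_{BL}\big(\mathcal L\{\sqrt n(\mathbf A-\widehat{\mathbf A})\mid{\rm data}\},\ \mathcal L\{(W_j\circ\widehat v_j)_{j\le k}\}\big)\to0.
$$

Fix such a sequence. Since it suffices to argue along subsequences, we may assume that the measures $\mu_{nj}=n^{-1}\sum_id_{ij}\delta_{x_i}$ converge weakly to measures $\mu_j$. By regularity $\mu_j$ has a density bounded by $M_1$, so the distribution functions converge uniformly.

Let $p$ have the posterior law (4), and let $\omega_1,\dots,\omega_m$ be standard exponential variables, independent of each other and of $p$. We write $\Pr^*$ and $\mathrm E^*$ for probability and expectation with the data held fixed. For $h:[0,1]\to\mathbb R^k$, define

$$
\lambda_{ij}=\omega_i\,p_j(t_i),\qquad R(h)=\sum_{i,j}h_j(x_i)(\lambda_{ij}-d_{ij}),\qquad X_{nj}(x)=n^{-1/2}R(1_{(0,x]}e_j).
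$$

Let $\psi(u)=e^u-1-u$, so that $0\le\psi(u)\le u^2$ for $|u|\le1$.

**Lemma 1.** *For every bounded $s:[0,1]\to\mathbb R^k$,*

$$
\mathrm E^*\exp\Big\{-R(s)-\sum_{i,j}\psi(s_j(x_i))\lambda_{ij}\Big\}=\frac{\int L(p^s)\,d\Pi}{\int L(p)\,d\Pi}\in[e^{-\rho(s)},e^{\rho(s)}]. \tag{8}
$$

**Proof.** Since $\sum_jp_j=1$, the exponent equals

$$
\sum_{i,j}s_j(x_i)d_{ij}+\sum_i\omega_i\Big\{1-\sum_jp_j(t_i)e^{s_j(x_i)}\Big\}.
$$

For $z>0$ we have $\mathrm E^*e^{\omega_i(1-z)}=1/z$. The conditional expectation given $p$ is therefore

$$
\prod_i\frac{\exp\{\sum_js_j(x_i)d_{ij}\}}{\sum_jp_j(t_i)e^{s_j(x_i)}}=\frac{L(p^s)}{L(p)}.
$$

Integrate with respect to (4) and use the definition of $\rho$. □

We next approximate indicators by splines. We use the following standard facts (Chui, 1992, Chapter 4). The function $\phi$ is nonnegative and vanishes outside $(0,r]$, its integer translates sum to one, and

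$$
\phi(x)=2^{1-r}\sum_{u=0}^r\binom ru\phi(2x-u).
$$

The coefficients with even $u$ sum to one, as do those with odd $u$.

For $x\in[0,1]$, let $H_{l,x}=\sum_{q<\lfloor2^lx\rfloor}\phi_{lq}$. This function is nonincreasing. That is clear for $r=1$, and for $r\ge2$ its derivative telescopes to a negative multiple of a B-spline of order $r-1$. It passes from one to zero within an interval of length $r2^{-l}$ that contains $x$.

Put $q_0=2\lfloor2^{l-1}x\rfloor$. By the refinement equation, $H_{l-1,x}=\sum_qc_q\phi_{lq}$ with $0\le c_q\le1$, where $c_q=1$ for $q<q_0$ and $c_q=0$ for $q>q_0+r-2$. Since $\lfloor2^lx\rfloor\in\{q_0,q_0+1\}$, it follows that

$$
H_{l,x}-H_{l-1,x}=\sum_{q=q_0}^{q_0+r-1}c_q'\phi_{lq},\qquad|c_q'|\le1. \tag{9}
$$

Define $X_{nj}^l(x)=n^{-1/2}R(H_{l,x}e_j)$, and write $X_n$ and $X_n^l$ for the vector processes.

**Lemma 2.** *For every $\varepsilon>0$, $\lim_{l_0\to\infty}\limsup_n\Pr^*\{\|X_n-X_n^{l_0}\|>\varepsilon\}=0$.*

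**Proof.** Let $\mathcal E$ be the event that, in every block, the $\omega_i$ sum to at most $2M_1n^{1/3}$. Since $\mathrm E^*e^{\omega_i/2}=2$, Markov's inequality gives

$$
\Pr{}^*(\mathcal E^c)\le n(2/e)^{M_1n^{1/3}}\to0.
$$

Let $l_n$ be the largest integer with $2^{l_n}\le n^{2/3}$. For $l\le l_n$, an interval $I$ of length $r2^{-l}$ meets at most $3r2^{-l}n^{2/3}$ blocks. Hence, on $\mathcal E$,

$$
\sum_{x_i\in I}(1+\omega_i)\le C_0n2^{-l},\qquad C_0=9rM_1. \tag{10}
$$

Put $\varepsilon_l=\{2^{-l}(\kappa_l+l)\}^{1/2}$, which is summable by (P2). We claim that, for $1\le l\le l_n$ and all $j,q$,

$$
\Pr{}^*\big(\mathcal E\cap\{|R(\phi_{lq}e_j)|>(C_0+1)\varepsilon_l\sqrt n\}\big)\le2e^{-l}. \tag{11}
$$

Let $a=\varepsilon_l2^l/\sqrt n$. If $a>1$, then $n2^{-l}<\varepsilon_l\sqrt n$, and the event is empty by (10). If $a\le1$, apply Lemma 1 with $s=\mp a\phi_{lq}e_j$. On the part of $\mathcal E$ where $\pm R(\phi_{lq}e_j)>(C_0+1)\varepsilon_l\sqrt n$, the exponent in (8) is at least

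$$
a(C_0+1)\varepsilon_l\sqrt n-a^2C_0n2^{-l}=\kappa_l+l.
$$

The expectation in (8) is at most $e^{\kappa_l}$, so Markov's inequality proves (11).

On $\mathcal E$, (10) also gives $\|X_n-X_n^{l_n}\|\le2C_0n^{-1/6}$. Now sum (9) over $l_0<l\le l_n$ and apply (11). We obtain

$$
\|X_n-X_n^{l_0}\|\le r(C_0+1)\sum_{l>l_0}\varepsilon_l+2C_0n^{-1/6},
$$

except on an event of probability at most $\Pr^*(\mathcal E^c)+2kr\sum_{l>l_0}(2/e)^l$. □

**Lemma 3.** *Let each component of $h$ be a fixed linear combination of the $\phi_{lq}$ at a fixed level $l$. Then $n^{-1/2}R(h)$ converges in law to ${\rm N}(0,v)$, where $v=\sum_j\int h_j^2\,d\mu_j$.*

**Proof.** Put $R_n=n^{-1/2}R(h)$ and, for real $a$,

$$
V_n(a)=\sum_{i,j}\psi\{-ah_j(x_i)/\sqrt n\}\lambda_{ij}.
$$

Subadditivity and (P1) give $\rho(-ah/\sqrt n)\to0$. By Lemma 1,

$$
\mathrm E^*\exp\{aR_n-V_n(a)\}\to1\qquad\text{for every real }a. \tag{12}
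$$

For large $n$ we have $0\le V_n(a)\le a^2\|h\|^2n^{-1}\sum_i\omega_i$, so $\mathrm E^*e^{V_n(a)}=O(1)$. By the Cauchy–Schwarz inequality,

$$
(\mathrm E^*e^{aR_n})^2\le\mathrm E^*e^{2aR_n-V_n(2a)}\ \mathrm E^*e^{V_n(2a)}=O(1). \tag{13}
$$

As $a$ is arbitrary, $R_n$ is tight, and the variables in (12) are uniformly integrable for large $n$.

Tightness applies in particular to the finitely many values of $X_n^{l_0}$, for each $l_0$. Lemma 2 then gives $\|X_n\|=O_p(1)$. Since $h_j^2$ has bounded variation, summation by parts yields $R(h_j^2e_j)=O_p(\sqrt n)$. Consequently

$$
V_n(a)=\frac{a^2}{2n}\sum_{i,j}h_j(x_i)^2\lambda_{ij}+O_p(n^{-1/2})
=\frac{a^2}2\sum_j\int h_j^2\,d\mu_{nj}+O_p(n^{-1/2}),
$$

which tends to $a^2v/2$ in probability. By (12) and uniform integrability, every subsequential limit of $R_n$ has moment generating function $e^{a^2v/2}$. □

**Proof of Proposition 1.** Let $B_j(x)=W_j(\mu_j(0,x])$ for $x\ge0$, and let $B_j^l(x)=\int H_{l,x}\,dB_j$. For fixed $l$, the processes $X_n^l$ and $B^l$ lie in a common finite-dimensional space of step functions. By Lemma 3 and the Cramér–Wold device, $X_n^l$ converges in law to $B^l$.

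Integration by parts shows that $B_j^l(x)$ is an average of values of $B_j$ within distance $r2^{-l}$ of $x$. Hence $\|B^l-B\|\to0$ almost surely. With Lemma 2, this gives

$$
d_{BL}\{\mathcal L(X_n),\mathcal L(B)\}\to0. \tag{14}
$$

We now insert the at-risk weights. Choose a continuous nondecreasing $w_n:[0,1]\to[1,2/\delta]$ with $w_n(x_i)=n/Y(t_i)$. The linear maps

$$
(\mathcal T_nf)(t)=w_n(\gamma(t))f(\gamma(t))-\int_0^{\gamma(t)}f\,dw_n
$$

have norm at most $4/\delta$. So (14) remains true when $\mathcal T_n$ is applied to the components of both processes. Integration by parts gives

$$
(\mathcal T_nX_{nj})(t)=\sqrt n\sum_{t_i\le t}\frac{\omega_ip_j(t_i)-d_{ij}}{Y(t_i)}. \tag{15}
$$

The processes $\mathcal T_nB_j$ are independent Brownian motions evaluated at $\int_0^{\gamma(t)}w_n^2\,d\mu_j$. Since $w_n^2$ is monotone and bounded, this variance function differs by $o(1)$, uniformly in $t$, from

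$$
\int_0^{\gamma(t)}w_n^2\,d\mu_{nj}=\widehat v_j(t).
$$

Both are at most $4/\delta^2$. By uniform continuity of Brownian paths on compact intervals, the joint law of the processes (15) is within $o(1)$ of that of $(W_j\circ\widehat v_j)_j$.

It remains to connect (15) with the beta process. Put $n_i=c(t_i)+Y(t_i)-1$ and realize the jumps in (5) as

$$
\Delta A(t_i)=1-e^{-\omega_i/n_i}.
$$

These have the required beta laws and are independent of $p$. Take $A^c$ independent of everything else. Then

$$
\Big|\Delta A(t_i)-\frac{\omega_i}{Y(t_i)}\Big|\le\frac{\omega_i^2}{2n_i^2}+\frac{\omega_i|c(t_i)-1|}{n_iY(t_i)}.
$$

The sum of the right-hand sides has expectation $O(1/n)$, and so does $A^c(\tau)$. Since $0\le p_j\le1$,

$$
\mathrm E^*\|\sqrt n(A_j-\widehat A_j)-\mathcal T_nX_{nj}\|=O(n^{-1/2}).
$$

This proves the proposition. □

We can now finish the proof of Theorem 2. Proposition 1 holds along every sequence, so its convergence is uniform over regular data sets.

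Uniformly over $\mathcal P$, the probability of an irregular data set is summable in $n$. Indeed, ties among failure times have probability zero, and Hoeffding's inequality controls $Y(\tau)$. The block condition is automatic for the rank clock. For the calendar clock, a block count is binomial with mean at most $M_1n^{1/3}/2$. By Chernoff's bound it exceeds $M_1n^{1/3}$ with probability at most $\exp(-n^{1/3}/3)$.

Finally, $v_j=\int y^{-2}\,d(\mathrm E_PN_j/n)$. On regular data sets, integration by parts gives

$$
\|\widehat v_j-v_j\|\le C_\delta\{\|Y/n-y\|+\|N_j/n-\mathrm E_PN_j/n\|\}.
$$

By the DKW inequality, the right-hand side tends to zero almost surely, and in probability uniformly in $P$. Uniform continuity of Brownian paths allows us to replace $\widehat v_j$ by $v_j$. This proves (7), and the Borel–Cantelli lemma gives the almost sure assertion. □

### 7.3. Proof of Corollary 1

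Let $\mathbf A$ and $\mathbf A'$ be two vectors of cumulative hazards with $S'(\tau)>0$. Put $\Delta_j=A_j-A_j'$ and $\Delta=\sum_j\Delta_j$. The Duhamel equation (Gill and Johansen, 1990) reads

$$
F_j(t)-F_j'(t)=\int_0^tS(u-)\,d\Delta_j(u)-\int_0^tS(u-)\frac{F_j'(t)-F_j'(u)}{S'(u)}\,d\Delta(u). \tag{16}
$$

Apply it to the pairs $(\mathbf A,\widehat{\mathbf A})$ and $(\widehat{\mathbf A},\mathbf A^{\rm tr})$. For regular data and large $n$, $S'(\tau)\ge\delta/4$. The integrands then have total variation bounded in terms of $\delta$, so $\|\mathbf F-\mathbf F'\|\le C_\delta\|\mathbf A-\mathbf A'\|$. Since $S=1-\sum_jF_j$, Theorems 1 and 2 show that the integrands in (16) differ from those in (3) by $o_p(1)$ in supremum norm, uniformly in $P$.

To replace the former by the latter, let $f^\circ$ be the step approximation of a function $f$ on a partition with $n_0$ intervals. For $g$ of total variation ${\rm TV}(g)$,

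$$
\sup_t\Big|\int_0^tg\,df\Big|\le2\{\|g\|+{\rm TV}(g)\}\|f-f^\circ\|+2n_0\|g\|\,\|f\|. \tag{17}
$$

Take $f=\sqrt n\Delta_j$, let $g$ be a difference of integrands, and choose the partition so that $\sum_jv_j$ has equal increments. By Theorems 1 and 2, the right-hand side of (17) vanishes in probability, uniformly in $P$, as first $n\to\infty$ and then $n_0\to\infty$.

The linear map $\mathbf U^P\mapsto\mathbf Z^P$, defined through integration by parts, has norm bounded uniformly in $P$. The first assertion follows.

For the coverage assertion, take any sequence $P_n$ in the stated class and pass to a subsequence as in Section 7.1. Along it, $\|Z_j\|$ converges in law to the supremum norm of a continuous centred Gaussian process. This process is not identically zero. Indeed, the coefficient of $dU_j$ in $Z_j(\tau)$ is at least $S^{\rm tr}(\tau)$, so

$$
{\rm var}\,Z_j(\tau)\ge S^{\rm tr}(\tau)^2v_j(\tau)\ge\delta^3.
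$$

The norm of such a process has a continuous distribution function, strictly increasing on $[0,\infty)$ (Bogachev, 1998, Section 4.4). Hence $\sqrt n\,q_n$ converges in probability to its $(1-\alpha)$-quantile, and the coverage tends to $1-\alpha$. □

### 7.4. Proof of Theorem 3

Draw an integer $\nu$ with $\Pr(\nu=u)=1/\{u(u+1)\}$ for $u\ge1$. On each dyadic interval of length $2^{-\nu}$, let $\eta_1^0$ equal $+\nu$ or $-\nu$, with independent fair signs. Let $\eta_2^0=0$, and add either series of Section 4.2. Then (P1) and (P2) hold, and $\operatorname{logit}p_1=\eta_1^0+\zeta$ with $\zeta$ almost surely bounded and independent of $\eta_1^0$.

The likelihood ratio of $(A^{\rm tr},p)$ to $P_0$ is $2^mL(p)$. We first bound its prior integral from below. With probability tending to one, the failure times are more than $n^{-3}$ apart. They then lie in different dyadic intervals whenever $\nu\ge3\log_2n$. Averaging over the signs replaces each factor of $L(p)$ by a number that is at least $(1-e^{\|\zeta\|-\nu})/2$. Choose $C$ with $\Pr(\|\zeta\|\le C)\ge1/2$. For large $n$ and some $c_0>0$,

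$$
\int2^mL\,d\Pi\ge\tfrac12(1-e^Cn^{-3})^n\Pr(\nu\ge3\log_2n)\ge\frac{c_0}{\log n}. \tag{18}
$$

Let $G(p)=\int_0^1(p_1-\frac12)\,dt$, and define

$$
\mathcal B_1=\{|G(p)|>n^{-1/3}\},\qquad
\mathcal B_2=\Big\{|G(p)|\le n^{-1/3},\ \int_0^1p_1p_2\,dt\ge\varepsilon\Big\}.
$$

Under $(A^{\rm tr},p)$, the statistic $N_1(1)-N_2(1)$ has mean $nG(p)$. Consider the test that rejects $P_0$ when its absolute value exceeds $n^{2/3}/2$. By Hoeffding's inequality, both error probabilities against $\mathcal B_1$ are at most $2e^{-n^{1/3}/8}$. Fubini's theorem on the acceptance region then gives

$$
\int_{\mathcal B_1}2^mL\,d\Pi=O_p(e^{-n^{1/3}/8}).
$$

For $\mathcal B_2$, condition on every prior variable except the intercept $\sigma_0\xi_{100}$, which has a bounded density. As a function of the intercept, $G$ is increasing with derivative $\int p_1p_2\,dt$. The intercepts leading to $\mathcal B_2$ therefore form a set of Lebesgue measure at most $2n^{-1/3}/\varepsilon$. Thus

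$$
\mathrm E_{P_0}\int_{\mathcal B_2}2^mL\,d\Pi=\Pi(\mathcal B_2)=O(n^{-1/3}).
$$

By (18), the posterior probability of $\{\int p_1p_2\,dt\ge\varepsilon\}$ tends to zero. The identity $(p_1-\frac12)^2=\frac14-p_1p_2$ completes the proof. □

### 7.5. Proof of Theorem 4

If $b>2$, then (P1) and (P2) hold with $\kappa_l=2\log(1+1/\sigma_l)$, and Theorem 2 applies.

Let $b\le2$ and $\beta_l=2^l/(l+1)^2$, so that $\sigma_l\le e^{-\beta_l}$. Put $l_1=\lfloor\sqrt{\log n}\rfloor$ and $l_2=\lfloor\frac14\log_2n\rfloor$, with $n$ large. Consider the dyadic interval of length $2^{-l}$ that contains $1/3$. Let $\chi_l$ be $+1$ on its left half, $-1$ on its right half, and zero elsewhere. Define $P_n$ by

$$
p_1^{\rm tr}=\frac{1+g}2,\qquad g=\frac1{2\sqrt n}\sum_{l=l_1}^{l_2}\frac{2^l}{l+1}\chi_l .
$$

This is legitimate, since $\|g\|\le n^{-1/4}$.

*Step 1: the posterior ignores the levels above $l_1$.* Call level $l$ *active* if $\sigma_l\max_{j,q}|\xi_{jlq}|>2^{-l}/n$. For $l\ge l_1/2$, the prior probability of this event is at most

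$$
2n4^l\sigma_l\le e^{-\beta_l/2}.
$$

Let $\Omega_l$ be the event that $l$ is the highest active level. Let $p^{(l)}$ be obtained by truncating (6) after level $l$. On $\Omega_l$, the logits of $p_1$ and $p_1^{(l)}$ differ by at most $2/n$, so $L(p)\le e^2L(p^{(l)})$.

If no level is active, then $\|\operatorname{logit}p_1\|\le4/n$ and $2^mL(p)\ge e^{-4}$. There are $O(2^{l_1/2})$ coefficients below level $l_1/2$, and each stays below its threshold with probability at least $n^{-2}$. Hence

$$
\int2^mL\,d\Pi\ge\exp\{-O(2^{l_1/2}\log n)\}=\exp\{-o(\beta_{l_1})\}. \tag{19}
$$

For $l>l_1$, put $I_l=\int_{\Omega_l}2^mL(p^{(l)})\,d\Pi$. Then $\mathrm E_{P_0}I_l=\Pi(\Omega_l)\le e^{-\beta_l/2}$.

The variable $I_l$ depends on each observation only through $D$ and, if $D\ne0$, the level-$l$ dyadic interval containing $T$. Let $g_l$ be the average of $g$ over these intervals; it consists of the terms of $g$ with index below $l$. For one reduced observation, the likelihood ratio of $P_n$ to $P_0$ has second moment under $P_0$ equal to

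$$
1+\frac12\int_0^1g_l^2\,dt\le1+\frac1{8n}\sum_{l_1\le u<l}\beta_u\le1+\frac{\beta_l}{4n}.
$$

By the Cauchy–Schwarz inequality,

$$
\mathrm E_{P_n}I_l^{1/2}\le(e^{\beta_l/4}e^{-\beta_l/2})^{1/2}=e^{-\beta_l/8}.
$$

It follows that $\sum_{l>l_1}I_l=O_p(e^{-\beta_{l_1}/4})$. By (19), the posterior probability of an active level above $l_1$ tends to zero.

*Step 2: the resulting bias.* Let $(a,a']$ be the level-$l_1$ dyadic interval containing $1/3$, and define

$$
\Gamma(f)=f(\tfrac13)-f(a)-2^{l_1}(\tfrac13-a)\{f(a')-f(a)\}.
$$

This functional vanishes on affine functions and satisfies $|\Gamma(f)|\le2\|f\|$.

Let $F=F_1+F_2$. Its posterior does not involve $\Pi$, and $F^{\rm tr}(t)=t/2$. Corollary 1, applied with any prior that satisfies (P1) and (P2), gives $\Gamma(F)=O_p(n^{-1/2})$.

If no level above $l_1$ is active, then $p_1$ is within $1/n$ of a constant on $(a,a']$. Since $dF_1=p_1\,dF$, we then have $|\Gamma(F_1)|\le|\Gamma(F)|+2/n$. By Step 1, $\Gamma(F_1)=O_p(n^{-1/2})$ under the posterior.

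On the other hand, $\int_a^{1/3}\chi_l\,dt=2^{-l}/3$ and $\int_a^{a'}\chi_l\,dt=0$ for $l\ge l_1$. As $dF_1^{\rm tr}=(1+g)\,dt/4$,

$$
\sqrt n\,\Gamma(F_1^{\rm tr})=\frac1{24}\sum_{l=l_1}^{l_2}\frac1{l+1}\to\infty .
$$

This proves the last assertion of the theorem. By (16) and Theorem 1, that assertion is incompatible with (7). □

## 8. Treatment of parametric $p_j$

The parameter of model (2) can be recovered from our posterior by projection, whether or not the model is true. The device is familiar from the weighted likelihood bootstrap of Newton and Raftery (1994). Put

$$
Q(\theta;\mathbf A)=\sum_j\int_0^\tau\log p_j(t,\theta)\,Y(t)\,dA_j(t),
$$

and let $\theta(\mathbf A)$ be its maximizer, set to zero if there is no unique one. The function $Q(\cdot\,;\widehat{\mathbf A})$ is the conditional log-likelihood of DH, so $\widehat\theta=\theta(\widehat{\mathbf A})$ is their maximum likelihood estimator.

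Let $\theta_0$ maximize $Q_0(\theta)=\sum_j\int\log p_j(t,\theta)\,y\,dA_j^{\rm tr}$. Write $u_j(t,\theta)$ for the gradient of $\log p_j(t,\theta)$ and $-V(t,\theta)$ for its Hessian, which does not depend on $j$. With the integrands evaluated at $\theta_0$, define

$$
J=\int_0^\tau Vy\,dA^{\rm tr},\qquad K=\sum_j\int_0^\tau u_ju_j^{\rm t}\,y\,dA_j^{\rm tr},\qquad G=\sum_j\int_0^\tau u_jy\,dU_j\sim{\rm N}(0,K).
$$

**Corollary 2.** *Assume the hypotheses of Theorem 2. Fix $P\in\mathcal P$ with $A^{\rm tr}(\tau)>0$ and $p_j^{\rm tr}>0$ for all $j$. Then $\theta_0$ exists and is unique, $\sqrt n(\widehat\theta-\theta_0)\to_d{\rm N}(0,J^{-1}KJ^{-1})$, and*

$$
\big(\sqrt n(A-\widehat A),\ \sqrt n\{\theta(\mathbf A)-\widehat\theta\}\big)\ \big|\ {\rm data}\ \to_d\ (U,\ J^{-1}G)\quad\text{in probability}.
$$

*If* (2) *holds, then $\theta_0$ is the true parameter, $J=K$, and $G$ is independent of $U$.*

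Under (2), $J$ is the information matrix $\Sigma$ of DH, and the limit is exactly that of their Theorem 2. Outside (2), the limiting posterior covariance of $\theta(\mathbf A)$ is the sandwich covariance of $\widehat\theta$.

**Proof.** Let $x\ne0$ be a parameter direction. The linear predictors $x_{j1}+x_{j2}t$, $j\le k$, are all equal for at most one $t$. At every other $t$ we have $x^{\rm t}V(t,\theta)x>0$, and $\log p_j(t,ax)\to-\infty$ for some $j$ as $a\to\infty$. Since $A^{\rm tr}$ is continuous and the $p_j^{\rm tr}$ are positive, $Q_0$ is strictly concave and tends to $-\infty$ along every ray. Thus $\theta_0$ exists and is unique, and $J$ is positive definite.

We use the following result of Hjort and Pollard (1994). Suppose that concave random functions equal $x^{\rm t}G_n-\frac12x^{\rm t}Jx+o_p(1)$ for each $x$, with $G_n=O_p(1)$ and $J$ positive definite. Then their maximizers equal $J^{-1}G_n+o_p(1)$.

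The third derivatives of $\log p_j(t,\theta)$ are bounded uniformly in $t\le\tau$ and $\theta$. The score of one observation at $\theta_0$ has mean zero and covariance $K$. Taylor expansion and the quoted result give the sampling assertion.

With probability tending to one, the gradient of $Q(\cdot\,;\widehat{\mathbf A})$ vanishes at $\widehat\theta$. Under the joint law of the data and the posterior draw, it follows that

$$
Q(\widehat\theta+x/\sqrt n;\mathbf A)-Q(\widehat\theta;\mathbf A)=x^{\rm t}G_n-\tfrac12x^{\rm t}J_nx+o_p(1),
$$

where

$$
G_n=\sum_j\int_0^\tau u_j(t,\widehat\theta)\frac{Y}{n}\,d\{\sqrt n(A_j-\widehat A_j)\},\qquad J_n=\int_0^\tau V(t,\widehat\theta)\frac Yn\,dA.
$$

The integrands converge uniformly in probability and have total variation $O_p(1)$. By Theorem 2 and (17), $J_n\to_pJ$, and the posterior law of $(\sqrt n(A-\widehat A),G_n)$ converges to that of $(U,G)$. The quoted result gives the posterior assertion.

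Under (2), we have $\sum_jp_j^{\rm tr}u_j=0$ and $\sum_jp_j^{\rm tr}u_ju_j^{\rm t}=V$ at the true parameter. Hence $\theta_0$ is that parameter and $J=K$. Also ${\rm cov}\{G,U(t)\}=\int_0^t\sum_jp_j^{\rm tr}u_j\,dA^{\rm tr}=0$, which gives independence. □

## 9. Concluding remarks

For the priors of Section 4, the asymptotic validity of posterior inference on cumulative incidence does not depend on whether the curve $p$ is learned. One may choose $\eta^0$ in (6) to express beliefs about $p$, and the coverage statement of Corollary 1 holds whatever the choice. A purely parametric prior does not satisfy our conditions. It must first be enlarged as in (6), after which Corollary 2 recovers the parametric limit.

The results concern a fixed number of causes, a finite window and continuous failure times. Theorem 4 establishes sharpness on one scale of priors, and we do not claim that (P1) and (P2) are necessary in general. Lemma 1 makes no use of the ordering of time, which suggests models with covariates as a next problem.
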